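# Exact Querying for Bounded-Width Networks of Probabilistic Commitments in Smoothed Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Probabilistic commitments let cooperating agents plan separately, once they have found the commitments that maximize their total reward. We determine on which networks this can be done exactly and efficiently. In our model, each agent is a finite-horizon MDP, each shared binary feature is read only at its commitment time, and both parties record the outcome. In the worst case the problem is NP-hard, even for two agents and one commitment. We therefore add independent uniform noise of magnitude $\sigma$ to every local state–action reward, leaving the transitions arbitrary. On networks of bounded degree and treewidth, with any number of agents and with cycles allowed, one pass of annotated queries then finds an exactly optimal plan in expected time polynomial in the input size and $1/\sigma$. No recursively enumerable class with unbounded degree or treewidth admits such an algorithm, unless W[1] has randomized fixed-parameter algorithms.

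## 1 Introduction

An agent that depends on another rarely needs to know the other's whole policy. A *probabilistic commitment* tells it when a needed condition should hold, and with what probability (Xuan and Lesser 1999; Witwicki and Durfee 2007). Cooperating agents should choose these terms to maximize the sum of their rewards.

Zhang, Durfee, and Singh (2021) study this choice for one provider and one recipient. They prove that an optimal probability lies at a *breakpoint* of the provider's piecewise linear value function. The provider can therefore pose a query consisting of breakpoints annotated with its own values. Breakpoints are few in their experiments, but no polynomial bound is proved. They close by asking for structure that would make querying scale to chains and cycles of commitments.

We take up that question, which presents two obstacles: i) in a network, the party behind a commitment is a whole team, whose decentralized policies are not described by a single MDP; and ii) on a cycle, what a team can promise depends on what it receives, which may depend on what it delivered earlier. Combining the agents' options can multiply their number at every link.

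Our main contribution is to show that, under random perturbation of the rewards, the number of options worth keeping stays polynomial. The results concern features that are read at their commitment times and recorded by both parties.

- Without noise, the problem of Zhang, Durfee, and Singh is NP-hard (Theorem 1).
- With independent noise on every local reward, a team with boundedly many outside links has a lossless menu of plans whose size has polynomial moments of every fixed order. The team may have any size and internal structure (Theorem 2).
- Under the same noise, networks of bounded degree and treewidth can be solved exactly in expected polynomial time (Theorem 3).
- Under standard complexity assumptions, both restrictions on the network are necessary (Theorem 4).

## 2 Related Work

Exact methods for weakly coupled agents include the coverage set algorithm (Becker et al. 2004) and influence-space search (Witwicki and Durfee 2010; Oliehoek, Witwicki, and Kaelbling 2012). Neither has a polynomial guarantee. Our algorithm uses ideas from this literature, together with Cheng's (1988) linear support method and variable elimination over convex coverage sets (Roijers, Whiteson, and Oliehoek 2015). The new part is its analysis. For limited memory influence diagrams, Mauá, de Campos, and Zaffalon (2012) prove NP-hardness at bounded treewidth, and give an approximation scheme when variable domains are also bounded. We allow arbitrarily large local state spaces and obtain the exact optimum.

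Smoothed analysis is due to Spielman and Teng (2004). Beier and Vöcking (2006), Röglin and Teng (2009), and Brunsch and Röglin (2015) bound optimality gaps and Pareto set sizes when each random number is multiplied by a small integer. In planning, a reward is multiplied by a visit probability, which can be exponentially small and depends on every agent's policy. Their bounds therefore do not apply. Recent smoothed results for dynamic optimization include lower bounds for policy iteration on MDPs (Christ and Yannakakis 2023) and polynomial algorithms for games with deterministic transitions (Loff and Skomra 2026; Asadi, Chatterjee, and Luo 2026).

Our key lemma translates the reward vector to favor a chosen solution. This idea appears in Ta-Shma's (2015) proof of the isolation lemma of Mulmuley, Vazirani, and Vazirani (1987). Loff and Skomra also use translations, and the geometry is related to the wide normal cones of Dadush and Hähnle (2016). We add a translation that works for arbitrary trajectory probabilities, and a nesting of translations that controls higher moments.

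## 3 Decision-Theoretic Commitment Networks

There are $n$ agents, who act at steps $0,\dots,H-1$, with $H\ge2$. They are the vertices of a loopless directed multigraph $G$. Each edge, or *link*, $e$ runs from a provider to a recipient. Each agent has a finite set of private states, partitioned by time step, and a fixed initial state. Link $e$ carries a binary feature $u_e$, which is a function of its provider's private state.

**Commitment semantics.** Before execution, each link is given a commitment time $T_e\in\{1,\dots,H-1\}$. Its *outcome* is the value of $u_e$ at that time. Its *status* is $\bot$ before $T_e$ and equals the outcome from $T_e$ on.

An agent's *local state* $s$ consists of its private state and the statuses of its incident links. On taking an available action $a$, the agent earns $r(s,a)\in[0,1]$ and draws its next private state from $P(\cdot\mid s,a)$, independently of the other agents. The input lists all local state–action pairs, and $m$ is their total number.

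**The optimal plan.** A *plan* specifies the commitment times and, for each agent, a map from local states to actions. We seek a plan of maximum expected total reward. Randomized or history-dependent local policies do no better (Lemma 1).

With two agents and one link, this contains the problem of Zhang, Durfee, and Singh, after padding the horizon by one step. Their recipient models the feature as flipping at the commitment time or never, and under their Assumption 1 it never gains from a probability lower than the true one. Our model also allows features that switch off again, and agents that provide for each other.

**Width.** The *link graph* has a vertex for each link, and joins two links if they share an agent. The *width* $w$ of $G$ is one plus the treewidth of its link graph. If $\Delta$ is the maximum degree, counting parallel links, then
$$\Delta\le w\le\Delta(\mathrm{tw}(G)+1),\qquad \mathrm{tw}(G)+1\le 2w.$$
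Thus bounded width means bounded degree and bounded treewidth. Chains and rings of any length have $w\le3$.

**Reward noise.** An adversary chooses the network, rational transition probabilities, rational base rewards in $[0,1/2]$, and a rational $\sigma\in(0,1/2]$. Each of the $m$ rewards is then increased independently by a uniform element of $\{\xi,2\xi,\dots,\sigma\}$, where $\xi=\sigma2^{-m}$. The task is to solve the perturbed instance. We write $N$ for a bound on its encoding length, so $nH\le m\le N$.

## 4 Commitment Space Structure

All proofs are in the appendix. We first show that concavity, convexity, and piecewise linearity do not by themselves make the problem tractable.

**Theorem 1.** *Without noise, computing the optimal joint value is NP-hard for two agents and one link. This holds in the setting of Zhang, Durfee, and Singh, with a permanent feature and their Assumption 1.*

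### 4.1 Team Commitments

A *team* is a set $S$ of agents. Its boundary $\partial S$ is the set of links with exactly one end in $S$. Fix the times of these links. A plan for $S$ specifies the times of its internal links and the policies of its members. A *record* $b\in\{0,1\}^{\partial S}$ lists the boundary outcomes.

**What a team offers.** A *trajectory* $\omega$ is a possible run of $S$ under some plan, with the incoming boundary outcomes set arbitrarily. We regard it as a set of $|S|H$ state–action pairs. Let $P(\omega)>0$ be the product of its private transition probabilities, $r(\omega)$ its total reward, and $b(\omega)$ its record.

A plan $\pi$ *allows* a pair $(s,a)$ if it chooses $a$ at $s$ and the statuses in $s$ equal $\bot$ exactly when its commitment times require this. Let $A(\pi)$ be the set of allowed pairs. The trajectories that $\pi$ can generate are exactly
$$\Omega_\pi=\{\omega:\omega\subseteq A(\pi)\}.$$
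We call $\Omega_\pi$ the *behavior* of $\pi$. The plan's *offer* consists of the numbers
$$p_b(\pi)=\sum_{\omega\in\Omega_\pi:\,b(\omega)=b}P(\omega),\qquad g_b(\pi)=\sum_{\omega\in\Omega_\pi:\,b(\omega)=b}P(\omega)\,r(\omega).$$
The $p_b$ are commitment probabilities, given the inputs, and the $g_b$ are annotations. For a lone provider with one link, they give the commitment probability and the provider's value.

**What a team faces.** A *rule* determines each incoming boundary outcome from the boundary outcomes at strictly earlier times. A *payment table* assigns to each record an amount $y_b\in[0,\Lambda_S]$, where $\Lambda_S=(n-|S|)H$. It represents the reward earned outside the team.

A *context* is a lottery over pairs of a rule and a table. We describe it by $\chi=(\beta,\lambda)$, where
$$\beta_b=\Pr[b\text{ agrees with the rule}],\qquad \lambda_b=\mathbb E\big[y_b\,\mathbf 1\{b\text{ agrees with the rule}\}\big].$$
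These vectors form a polytope $\mathcal C$. It is generated by single rules with tables taking values in $\{0,\Lambda_S\}$. The team's expected reward plus payment is
$$V(\pi;\chi)=\sum_b\big(\beta_b\,g_b(\pi)+\lambda_b\,p_b(\pi)\big).\tag{1}$$
A *best response* to $\chi$ is a plan maximizing (1).

**Lemma 1.** *(a) Let $S\subseteq S'$. Fix a context for $S'$, arbitrary local policies for $S'\setminus S$, and the times of all links touching $S'$ that are not internal to $S$. There is a context for $S$ in which, however $S$ acts, its value equals the resulting value of $S'$.*

*(b) A single agent can find a best response to a context by backward induction. No randomized or history-dependent policy does better.*

A *complete menu* is a list of plans containing a best response to every context. By (1), the best value is convex and piecewise linear on $\mathcal C$. Its linear pieces are the team analogue of breakpoints.

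### 4.2 Complete Menus Are Small

Let $K_B$ be the number of distinct behaviors among plans that are best responses to at least one context with $\min_b\beta_b\ge2^{-B}$.

**Theorem 2.** *Under the reward noise of Section 3, let $S$ be any team with at most $w$ boundary links, whose times are fixed. For all integers $k,B\ge1$,*
$$\mathbb E[K_B^k]\le(BN^k/\sigma)^{O(k2^w)}.$$
*Moreover, for some $B=2^{O(w)}N$, the team always has a complete menu with at most $K_B$ entries.*

There can still be exponentially many plans within a tiny additive distance of the optimum, because plans can differ on very unlikely trajectories. We therefore measure errors *per trajectory*. Errors on trajectories common to two plans cancel in their comparison. The remaining errors scale with the probability of the trajectories on which they differ.

To formalize this, let $J$ be a set of size $m$, and let $\Omega$ be a family of nonempty subsets of $J$, each of size at most $\ell$. Give each $\omega\in\Omega$ a fixed weight $W(\omega)>0$ and a fixed real offset $\rho(\omega)$. For $A\subseteq J$, put $\Omega_A=\{\omega\in\Omega:\omega\subseteq A\}$. Let $\mathcal A$ be any nonempty family of sets $A$ with pairwise distinct $\Omega_A$. For $r\in\mathbb R^J$ and $z\in\mathbb R^\Omega$, write $r(\omega)=\sum_{j\in\omega}r_j$ and
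$$V_{r,z}(A)=\sum_{\omega\in\Omega_A}W(\omega)\big(r(\omega)+\rho(\omega)+z(\omega)\big).$$
Call $A$ a *$\gamma$-candidate at $r$* if it maximizes $V_{r,z}$ over $\mathcal A$ for some $z$ with $\|z\|_\infty\le\gamma$.

**Lemma 2.** *Let the $r_j$ be independent, each uniform on a translate of $\{\xi,2\xi,\dots,\sigma\}$. The number $K$ of $\gamma$-candidates satisfies, for every integer $k\ge1$,*
$$\mathbb E[K^k]\le\left(1+\frac{2(\ell^2+1)^k(\gamma+\xi)}{\sigma}\right)^m.$$

The bound does not depend on the weights or on $\mathcal A$. This is why decentralization and cycles do not affect it. The lemma also shows that exact optima usually survive small errors in the model.

**Corollary 1.** *Consider a network of any width under the reward noise, and let $\ell=nH$ and $0\le\eta\le1/\ell$. With probability at least $1-8m\ell^2(2\ell^2\eta/\sigma+2^{-m})$, the following holds. For every model whose transition probabilities differ from the true ones by factors in $[1-\eta,1+\eta]$, every optimal plan of that model is exactly optimal in the true model.*

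## 5 Commitment Queries

A network of width $w$ can be split recursively into a binary tree of teams, with single agents at the leaves and at most $w$ links on each team's boundary. Each team sends its parent a query containing the offers in a complete menu. No prior over the other agents' models is needed.

**Algorithm 1: Querying along a team tree**

1. For each choice of times on its links, each agent computes a complete menu by linear support.
2. For each choice of its boundary times, a team with children $S_1,S_2$ forms a list of plans. It combines every choice of times on the links between its children with every pair of entries from the corresponding menus.
3. The team prunes the list to one plan for each linear piece of its upper envelope on $\mathcal C$. It sends the resulting offers to its parent.
4. The root selects its best entry. Each team then tells its children which of their entries was used.

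Step 2 needs only the children's offers. If $c$ ranges over the outcomes of the links between them, then
$$p_b=\sum_c p^1_{b,c}\,p^2_{b,c},\qquad g_b=\sum_c\big(g^1_{b,c}\,p^2_{b,c}+p^1_{b,c}\,g^2_{b,c}\big),\tag{2}$$
where each subscript is restricted to the relevant child's boundary.

**Theorem 3.** *Algorithm 1 always returns an optimal plan. On networks of width $w$, under the reward noise of Section 3, its expected running time and total communication are at most $(N/\sigma)^{2^{O(w)}}$.*

The exponent does not depend on the number of agents, the horizon, or the sizes of the local MDPs. The algorithm does not need to know $\sigma$.

## 6 Limits of Efficient Querying

Two questions remain:

- Could another algorithm handle a larger class of networks?
- Must the exponent grow exponentially with the width?

**Theorem 4.** *Consider algorithms that always return an optimal plan, with expected time measured under the reward noise. The following hold even for $H=3$.*

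*(a) If such an algorithm runs in expected time polynomial in $N/\sigma$ on a recursively enumerable class of networks of unbounded width, then every problem in W[1] has a randomized fixed-parameter algorithm.*

*(b) Under the randomized Exponential Time Hypothesis, no such algorithm runs in expected time $f(w)(N/\sigma)^{o(2^w)}$ on two-agent networks of width $w$, for any computable $f$.*

Together with Theorem 3, part (a) gives a full classification.

**Corollary 2.** *Assume that some problem in W[1] has no randomized fixed-parameter algorithm. A recursively enumerable class of commitment networks can be solved exactly in expected time polynomial in $N/\sigma$ if and only if its degrees and treewidths are bounded.*

## 7 Discussion

Under reward noise, annotated queries scale from one commitment to long chains and cycles without losing any value. The size of a complete menu is controlled by the number of links leaving a team, however complicated the team is inside.

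The guarantee has limits. Its polynomial has high degree, and we make no claim about practical running times. It needs independent noise on local states that differ only in their statuses. Optimality is among plans that read each feature at its commitment time; further readings can be modeled by parallel links, at a cost in width. It would be useful to know how much correlation among the rewards can be tolerated, and whether several rounds of querying can avoid constructing most of each menu.

## References

- Asadi, A.; Chatterjee, K.; and Luo, R. 2026. Algorithms with smoothed polynomial-time complexity for deterministic discounted-sum and mean-payoff games. arXiv:2610.14150.
- Becker, R.; Zilberstein, S.; Lesser, V.; and Goldman, C. 2004. Solving transition independent decentralized Markov decision processes. *JAIR*.
- Beier, R.; and Vöcking, B. 2006. Typical properties of winners and losers in discrete optimization. *SIAM J. Comput.*
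- Bodlaender, H. 1996. A linear-time algorithm for finding tree-decompositions of small treewidth. *SIAM J. Comput.*
- Brunsch, T.; and Röglin, H. 2015. Improved smoothed analysis of multiobjective optimization. *JACM*.
- Chen, J.; Huang, X.; Kanj, I.; and Xia, G. 2006. Strong computational lower bounds via parameterized complexity. *JCSS*.
- Cheng, H.-T. 1988. *Algorithms for partially observable Markov decision processes*. PhD thesis, University of British Columbia.
- Christ, M.; and Yannakakis, M. 2023. The smoothed complexity of policy iteration for Markov decision processes. *STOC*.
- Dadush, D.; and Hähnle, N. 2016. On the shadow simplex method for curved polyhedra. *Discrete Comput. Geom.*
- Grohe, M. 2007. The complexity of homomorphism and constraint satisfaction problems seen from the other side. *JACM*.
- Grohe, M.; Schwentick, T.; and Segoufin, L. 2001. When is the evaluation of conjunctive queries tractable? *STOC*.
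- Loff, B.; and Skomra, M. 2026. Smoothed analysis of policy iteration and value iteration for deterministic discounted and mean-payoff games played on any graph. arXiv:2610.22149.
- Markov, I.; and Shi, Y. 2008. Simulating quantum computation by contracting tensor networks. *SIAM J. Comput.*
- Mauá, D.; de Campos, C.; and Zaffalon, M. 2012. Solving limited memory influence diagrams. *JAIR*.
- Mulmuley, K.; Vazirani, U.; and Vazirani, V. 1987. Matching is as easy as matrix inversion. *Combinatorica*.
- Oliehoek, F.; Witwicki, S.; and Kaelbling, L. 2012. Influence-based abstraction for multiagent systems. *AAAI*.
- Röglin, H.; and Teng, S.-H. 2009. Smoothed analysis of multiobjective optimization. *FOCS*.
- Roijers, D.; Whiteson, S.; and Oliehoek, F. 2015. Computing convex coverage sets for faster multi-objective coordination. *JAIR*.
- Spielman, D.; and Teng, S.-H. 2004. Smoothed analysis of algorithms. *JACM*.
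- Ta-Shma, N. 2015. A simple proof of the isolation lemma. *ECCC*.
- Witwicki, S.; and Durfee, E. 2007. Commitment-driven distributed joint policy search. *AAMAS*.
- Witwicki, S.; and Durfee, E. 2010. Influence-based policy abstraction for weakly-coupled Dec-POMDPs. *ICAPS*.
- Xuan, P.; and Lesser, V. 1999. Incorporating uncertainty in agent commitments. *ATAL*.
- Yarotsky, D. 2017. Error bounds for approximations with deep ReLU networks. *Neural Networks*.
- Zhang, Q.; Durfee, E.; and Singh, S. 2021. Efficient querying for cooperative probabilistic commitments. *AAAI*. arXiv:2012.07195.

# Appendix

## A Proofs

The reductions use signed rewards. Every run has the same length, so a common positive affine map puts the rewards in $[0,1/2]$ without changing the order of plans.

### A.1 Proof of Theorem 1

We reduce from satisfiability with variables $0,\dots,\nu-1$. The gadget is an MDP version of the sawtooth approximation of a parabola (Yarotsky 2017).

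**A folding MDP.** State $X_0$ is worth $x\in[0,1]$, and $Y_0$ is worth $1/2$. At $X_{j+1}$, the agent pays $2^{-2j-3}$ and chooses to move to $X_j$ or $Y_j$. At $Y_{j+1}$, a fair coin makes this move at no cost. The initial state is $Y_{\nu+1}$.

Use the state names for their optimal values, and set
$$\mu_j=(X_j+Y_j)/2,\qquad d_j=2^j(X_j-Y_j).$$
Then $d_0=x-1/2$, and
$$d_{j+1}=|d_j|-2^{-j-2},\qquad \mu_{j+1}=\mu_j+2^{-j-2}|d_j|-2^{-2j-4}.$$
Hence $\mu_j+d_j^2/2$ decreases by the constant $2^{-2j-5}$ at step $j$. Its initial value is $x^2/2+3/8$.

Let $Z$ be the odd multiples of $2^{-\nu-1}$ in $[0,1]$. The recurrence shows that $|d_\nu|$ is the distance from $x$ to $Z$. Therefore the gadget's value is
$$\mu_\nu(x)=\kappa+\max_{z\in Z}(zx-z^2/2),\qquad \kappa=\tfrac38-\sum_{j<\nu}2^{-2j-5}.\tag{3}$$
As $x$ ranges over $Z$, the numbers $d_0,\dots,d_{\nu-1}$ are nonzero and take each sign pattern exactly once. We read a positive $d_j$ as setting variable $j$ to true.

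**Testing a literal.** For a literal on variable $j$, restrict $X_{j+1}$ to move to $X_j$ if the literal is positive, and to $Y_j$ otherwise. At $z\in Z$, this leaves the value unchanged if the literal is true. If it is false, $X_{j+1}$ strictly decreases. So does $\mu_\nu$, because $\mu_{i+1}=(X_{i+1}+\mu_i)/2$ for every $i$.

**The agents.** The provider receives a uniformly random clause, chooses one of its literals, and runs the restricted gadget. Reaching $X_0$ pays it nothing and permanently enables the feature.

The recipient idles for two steps and runs the unrestricted gadget. Its state $X_0$ pays $1$ if the feature is enabled, and $0$ otherwise. Enabling only adds reward, so Assumption 1 holds.

Both agents reach level zero at the same time $T_0$. A commitment $(T_0,p)$ is worth $\mu_\nu(p)$ to the recipient. Any other time is worth $\mu_\nu(0)\le\mu_\nu(p)$, so $T_0$ is optimal.

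Let $U(z)$ be the provider's maximum of its expected reward plus $z$ times its enabling probability. By (3), the joint optimum is
$$\kappa+\max_{z\in Z}\big(U(z)-z^2/2\big).$$
For $z\in Z$, we have $U(z)\le\mu_\nu(z)=\kappa+z^2/2$, with equality exactly when the assignment of $z$ satisfies every clause. The optimum thus equals $2\kappa$ if and only if the formula is satisfiable. ∎

### A.2 Proof of Lemma 1

**Proof of (a).** Represent the random choices of the agents in $S'\setminus S$ by independent seeds. Condition on those seeds and on the rule and table drawn for $S'$.

By induction on time, those agents' private states at time $h$ are determined by the outcomes on $\partial S$ before $h$. So are the outcomes entering $S$ at time $h$. This defines a rule for $S$.

Their total reward, plus the payment to $S'$, is a function of the record on $\partial S$. It lies between $0$ and $H|S'\setminus S|+\Lambda_{S'}=\Lambda_S$, so it defines a payment table. Removing the conditioning gives the required lottery.

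**Proof of (b).** Write the context as a lottery over the generators of $\mathcal C$. The likelihood of an agent's history depends on the drawn rule only through whether the rule agrees with the outcomes so far. The posterior over rules and tables is therefore a function of the current statuses.

It follows that the local state is a Markov state. At a reachable final record $b$, the expected payment is $\lambda_b/\beta_b$. Backward induction solves this MDP with a deterministic policy that is optimal among all policies. ∎

Applying (a) and (b) to one agent at a time shows that deterministic policies on local states suffice for the whole network.

### A.3 Proof of Lemma 2

**Making a candidate the unique optimum.** For $A\in\mathcal A$, define $e_A\in\mathbb Z^J$ to equal $1$ on $A$ and $-\ell$ elsewhere. Then
$$e_A(\omega)\ge1\ \text{ if }\omega\subseteq A,\qquad e_A(\omega)\le-1\ \text{ otherwise},\qquad |e_A(\omega)|\le\ell^2.$$

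Suppose $A$ is a $\gamma$-candidate at $r$, witnessed by $z$. Let $r'=r+te_A+d$, where $|d(\omega)|\le D$ for every $\omega$ and $t>\gamma+D$. We claim that $A$ is the unique maximizer of $V_{r',0}$.

Put $\delta(\omega)=te_A(\omega)+d(\omega)-z(\omega)$. This is positive on $\Omega_A$ and negative outside it. For $A'\ne A$,
$$\begin{aligned}V_{r',0}(A)-V_{r',0}(A')={}&V_{r,z}(A)-V_{r,z}(A')\\&+\sum_{\omega\in\Omega_A\setminus\Omega_{A'}}W(\omega)\delta(\omega)-\sum_{\omega\in\Omega_{A'}\setminus\Omega_A}W(\omega)\delta(\omega).\end{aligned}$$
The first difference on the right is nonnegative. Every term in the two sums contributes positively, and there is at least one such term because $\Omega_A\ne\Omega_{A'}$. This proves the claim.

**Encoding $k$ candidates in one reward vector.** Let $q=\ell^2+1$. Let $t_k$ be the least multiple of $\xi$ strictly above $\gamma$, and set $t_i=q^{k-i}t_k$. Then
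$$\gamma+\ell^2\sum_{j>i}t_j=\gamma+t_i-t_k<t_i.\tag{4}$$
For each $r$ in the support and each ordered tuple $A_1,\dots,A_k$ of $\gamma$-candidates at $r$, with repetitions allowed, define
$$\Phi(r,A_1,\dots,A_k)=r+\sum_{i=1}^k t_ie_{A_i}.$$

This map is injective. By (4) and the claim, $A_1$ is the unique optimum at the image. After subtracting $t_1e_{A_1}$, the unique optimum is $A_2$. Continuing in this way recovers every $A_i$ and finally $r$.

**Counting.** Put $M=\sigma/\xi$ and $\tau=\sum_it_i\le q^kt_k/\ell^2$. Each coordinate is shifted by a multiple of $\xi$ in $[-\ell\tau,\tau]$. Each coordinate of the image therefore has at most
$$M+(\ell+1)\tau/\xi\le M+2q^k(\gamma+\xi)/\xi$$
possible values. Injectivity gives
$$\sum_rK(r)^k\le\big(M+2q^k(\gamma+\xi)/\xi\big)^m.$$
Dividing by $M^m$ proves the lemma. ∎

### A.4 Proof of Theorem 2

**Proof of the moment bound.** Let $J$ be the state–action pairs and $\Omega$ the team's trajectories. Choose one plan for each behavior, independently of the rewards, and let $\mathcal A$ consist of their sets $A(\pi)$. Set
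$$\ell=nH,\qquad q=\ell^2+1,\qquad \gamma=\frac{\sigma}{mq^k},\qquad \eta=\frac{\gamma}{nH+1}.$$
If $2^m<mq^k$, the trivial bound $K_B\le2^m$ suffices. Otherwise $\xi\le\gamma$. Lemma 2 then bounds the $k$th moment of the number of $\gamma$-candidates by $(1+4/m)^m\le e^4$, for any fixed weights and offsets.

Consider a context with every $\beta_b\ge2^{-B}$, and put $\rho_b=\lambda_b/\beta_b\in[0,\Lambda_S]$. Round $\beta_b$ down to an integer power $\hat\beta_b$ of $1+\eta$. Round $\rho_b$ down to a multiple $\hat\rho_b$ of $\eta$. The rounded vector need not be a context. It belongs to a fixed grid with at most
$$L=\big((2+B/\eta)(1+nH/\eta)\big)^{2^w}$$
points.

For a trajectory with record $b$,
$$\beta_b\big(r(\omega)+\rho_b\big)=\hat\beta_b\big(r(\omega)+\hat\rho_b+z(\omega)\big),$$
where
$$z(\omega)=(\beta_b/\hat\beta_b-1)\big(r(\omega)+\rho_b\big)+\rho_b-\hat\rho_b.$$
Since $0\le r(\omega)+\rho_b\le nH$, we have $|z(\omega)|\le\gamma$. By (1), every best response to the context is thus a $\gamma$-candidate for the weights $P(\omega)\hat\beta_{b(\omega)}$ and offsets $\hat\rho_{b(\omega)}$.

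Hence $K_B$ is at most the sum of the candidate counts over the grid. Minkowski's inequality gives $\mathbb E[K_B^k]\le e^4L^k$. As $1/\eta\le N^{O(k)}/\sigma$, this is the stated bound.

**Bit lengths.** Let $Q\le2^N$ be the product of the denominators in the input. A trajectory uses each transition entry at most once, so all $p_b$ and $g_b$ are multiples of $1/Q$. They lie in $[0,nH]$.

The polytope $\mathcal C$ lies in dimension at most $2^{w+1}$. It has $2^{2^{O(w)}}$ integer generators, with entries at most $N$. It therefore has a description by $2^{2^{O(w)}}$ inequalities with $2^{O(w)}N$-bit coefficients.

Given a list of plans, the *region* of a plan is the set of contexts where it is best within that list. By Cramer's rule, the coordinates of any vertex of a region have a common denominator with $2^{O(w)}N$ bits.

**Proof that a small complete menu exists.** Start with any complete menu. Among plans defining the same function on $\mathcal C$, retain one. Then keep a plan only if it is strictly better than all the others at some context. Each such test is a linear program.

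Contexts without ties are dense in $\mathcal C$. By continuity, the kept plans still form a complete menu.

The region of a kept plan has the same dimension as $\mathcal C$. For each $b$, some constant rule agrees with $b$, so $\beta_b$ is not identically zero on $\mathcal C$. It is therefore positive at some vertex of the region, where it is at least $2^{-2^{O(w)}N}$. Averaging one such vertex for each $b$ gives a context in the region with $\min_b\beta_b\ge2^{-B}$, for $B=2^{O(w)}N$.

The kept plans have distinct behaviors, so there are at most $K_B$ of them. ∎

### A.5 Proof of Corollary 1

Apply Lemma 2 to the team of all agents, with weights $P(\omega)$ and zero offsets. Changing the transitions multiplies each $P(\omega)$ by a factor within $2\ell\eta$ of one. Since $r(\omega)\le\ell$, the optimal plans of both models are $\gamma$-candidates for $\gamma=2\ell^2\eta$.

The conclusion holds whenever there is just one candidate behavior. Since $K\ge1$, the case $k=1$ gives
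$$\Pr[K\ge2]\le\mathbb E[K]-1\le e^x-1,\qquad x=4m\ell^2(\gamma+\xi)/\sigma.$$
Finally, $\min\{1,e^x-1\}\le2x$. ∎

### A.6 Proof of Theorem 3

**The team tree.** This construction is standard for tensor networks (Markov and Shi 2008). Compute a tree decomposition of the link graph with bags of size at most $w$, in time $2^{O(w^3)}N^{O(1)}$ (Bodlaender 1996).

An agent's links form a clique, so some bag contains all of them. Attach the agent there as a leaf, with its links as the new bag. Root the tree and make it binary by duplicating bags.

Associate with each node the team of agents below it. A boundary link of this team appears in one leaf bag inside the subtree and one outside. It therefore appears in the node's own bag, so the boundary has size at most $w$. Removing empty teams and contracting nodes with one child leaves $2n-1$ teams.

**Menus at the leaves.** Fix the agent's link times. Let $\chi_0$ be the average of the generators of $\mathcal C$. Start a list with a best response to $\chi_0$.

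For each vertex $\chi$ of a region of the current list, use Lemma 1(b) to compute a best response $\pi$ to
$$\chi'=(1-\epsilon)\chi+\epsilon\chi_0.$$
By the bit bounds in A.4, two values at $\chi$ are equal or differ by at least $2^{-2^{O(w)}N}$. All values at $\chi_0$ lie in $[0,nH]$. We can therefore fix $\epsilon=2^{-2^{O(w)}N}$ so that $\pi$ is also a best response to $\chi$. If $\pi$ improves on the list at $\chi$, add it and recompute the regions.

When no vertex yields an improvement, the list is complete. Indeed, on each region the list's value is affine, the true best value is convex, and the two agree at the vertices.

Every added plan has a new behavior. It is a best response to a context with all $\beta_b\ge2^{-B}$, for a suitable $B=2^{O(w)}N$. There are thus at most $K_B$ additions. Vertices can be enumerated by trying subsets of at most $2^{w+1}$ constraints, so the total time is $(NK_B)^{2^{O(w)}}$.

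**Menus at internal nodes.** Suppose the children's menus are complete. Fix a context for their union, and take a best response to it.

By Lemma 1(a), the part of this plan belonging to $S_1$ can be replaced by an entry of its menu without lowering the value. We can then do the same for $S_2$. The resulting plan is in the list formed in Step 2, so that list is complete.

A trajectory of the union is a pair of child trajectories agreeing on their shared links. Probabilities multiply and rewards add, which proves (2). Step 3 is the pruning procedure of A.4. It preserves completeness and leaves at most $K_B$ entries.

At the root there is no boundary and no payment. Its complete menu therefore contains an optimal plan.

**Expected cost.** Each team has at most $H^w$ choices of boundary times. Merging and pruning take time polynomial in the children's menu sizes and in $N^{2^{O(w)}}$.

Consequently, for some $k=2^{O(w)}$, the total time and communication are at most
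$$N^{2^{O(w)}}\sum_{S,T}K_B(S,T)^k,$$
where the sum ranges over the $2n-1$ teams and their boundary times. Products of menu sizes have been bounded by powers of the largest one, so no independence between menus is needed. Taking expectations and applying Theorem 2 gives $(N/\sigma)^{2^{O(w)}}$. ∎

### A.7 Proof of Theorem 4

**Proof of (a).** We use the following result (Grohe, Schwentick, and Segoufin 2001; Grohe 2007). For every recursively enumerable class of graphs of unbounded treewidth, binary constraint satisfaction with a constraint graph from that class is W[1]-hard, parameterized by the graph.

Apply it to the link graphs of the given class. A network $G$ with the required link graph can be found by enumeration, in time depending only on the parameter. We have a variable for each link, with domain $\{1/D,2/D,\dots,1\}$, and a relation for each pair of links sharing an agent. We may assume that every relation is nonempty and that no agent is isolated.

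Agent $i$ has the following MDP.

- At step 0, nature selects a uniformly random pair of its links, or its only link if it has just one. Each link is selected with probability $\theta_i=\min\{1,2/\deg(i)\}$.
- At step 1, the agent assigns values to the selected links, satisfying their relation. A selected outgoing link with value $\alpha$ is enabled with probability $\alpha$. All its other outgoing links remain disabled.
- At step 2, it receives $-\alpha^2/\theta_i$ for each selected outgoing link with value $\alpha$. For each selected incoming link with value $\alpha'$, provider $j$, and outcome $o$, it receives $(2\alpha'o/\theta_j-\alpha'^2)/\theta_i$.

We also charge a penalty at step 1 if any status differs from $\bot$. A penalty depending only on $G$ ensures that every plan with an early reading has value below $-1$.

For the remaining plans, all choices precede all readings. The expected total reward is therefore
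$$-\sum_e\mathbb E\big[(\alpha_e-\alpha'_e)^2\big].\tag{5}$$
Here $\alpha_e$ and $\alpha'_e$ are the independent values chosen at the two ends, each conditioned on that end selecting $e$.

Expression (5) is zero exactly when every link receives one consistent value in all selections. Such values satisfy every relation, and every satisfying assignment gives such a plan. Any other plan has value at most $-1/(D\Delta)^2$.

After rescaling the rewards into $[0,1/2]$, the gap is at least $1/(f(G)D^2)$ for a computable $f$. Noise adds between $0$ and $3n\sigma$ to any plan's value. Choose $\sigma=1/(6nf(G)D^2)$. If the constraints are satisfiable, every optimal plan of every perturbed instance encodes a solution.

Both $N$ and $1/\sigma$ are bounded by a function of $G$ times a fixed polynomial in $D$. Sample the noise, run the assumed algorithm for three times its expected-time bound, and check the assignment it returns. By Markov's inequality, this is a randomized fixed-parameter algorithm with one-sided error at most $1/3$.

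**Proof of (b).** Under the Exponential Time Hypothesis, $k$-Clique on $D$ vertices has no $f(k)D^{o(k)}$ algorithm (Chen et al. 2006). The same reduction gives the randomized version.

Identify the vertices with $\{1/D,\dots,1\}$. Use two agents joined by $w=\lceil\log_2(k+1)\rceil$ parallel links, and assign distinct nonzero $w$-bit codes to $1,\dots,k$. This network has width $w$.

The provider receives a uniformly random index $v$, chooses a vertex $\alpha_v$, and earns $-k\alpha_v^2$. It sets its features to the code of $v$ with probability $\alpha_v$, and to zero otherwise.

The recipient receives a uniformly random pair of indices and assigns them adjacent vertices. For each selected index $v$, with assigned vertex $\alpha'_v$, it earns
$$\frac k2\Big(2k\alpha'_v\,\mathbf 1\{\text{the record is the code of }v\}-\alpha_v'^2\Big).$$
Penalize early readings as before. The expected total is then $-\sum_v\mathbb E[(\alpha_v-\alpha'_v)^2]$. It is zero exactly when the choices describe a $k$-clique, and is otherwise at most $-1/(kD^2)$.

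Choose the noise below the rescaled gap, as in (a). Then $N/\sigma$ is polynomial in $k$ and $D$, while $2^w\le2(k+1)$. The assumed algorithm would solve $k$-Clique in randomized time $f'(k)D^{o(k)}$, a contradiction. ∎
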